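# Inner-Loop Bias in Constrained Reinforcement Learning: One Constraint versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual natural policy gradient methods for constrained Markov Decision Processes (CMDPs) estimate the natural gradient in an inner loop. Known guarantees add the relative bias $\beta$ of this estimate to the final error, so they need $\log(1/\epsilon)$ inner steps for accuracy $\epsilon$. We show that whether this price is real depends on the number of constraints. With one constraint, every sufficiently small smooth bias leaves no error floor. An inner loop of constant length then gives $\mathcal O(\epsilon^{-2})$ sample complexity. With two constraints, the worst-case floor is $\Theta(\beta\sqrt{\zeta/\eta})$, where $\eta,\zeta$ are the primal and dual learning rates. The lower bound applies to every smooth positive spectral preconditioner other than a multiple of the inverse Fisher matrix, and it holds with zero approximation error. The upper bounds cover a run for as long as it stays in a region where the Fisher matrix is well conditioned.

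## 1 Introduction

A reinforcement learning (RL) agent often has to collect reward while respecting limits on risk, delay or energy. Such tasks are modeled as CMDPs. When the state space is large, a standard approach updates a parameterized policy along the natural policy gradient (NPG) of a Lagrange function, and updates the multipliers by projected descent.

The NPG solves a linear system in the Fisher matrix. An algorithm solves this system approximately, either by stopping an inner loop after $H$ steps or by damping the matrix. Mondal and Aggarwal [14] showed that the bias of the resulting estimate must be small, while its variance need only be bounded. Their PD-ANPG algorithm reduces the bias exponentially in $H$, and takes $H=\mathcal O(\log(1/\epsilon))$ to remove it from the final bound.

Without constraints, such accuracy is unnecessary. A truncated loop still gives an ascent direction, and even the vanilla gradient has a guarantee with no additional floor [11]. With constraints, the multipliers oscillate and the gradient of the Lagrange function need not tend to zero. The bias therefore persists, but it oscillates too. This leads to our question: *"Does the bias of the inner loop cancel along the primal-dual oscillation, or does it accumulate?"*

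We prove that it cancels with one constraint (Theorem 1) and can accumulate with two. In the latter case we determine the order of the resulting error (Theorems 2 and 3). Table 1 compares these results with earlier ones.

### 1.1 Challenges and Key Insights

The NPG at a multiplier $\lambda$ is the NPG at the optimal multiplier $\lambda^*$ plus a term linear in $\lambda-\lambda^*$. We show that the first part is bounded by a multiple of the optimality gap (Lemma 3), so its bias only changes a constant factor.

With one constraint, the second part moves the policy back and forth along a single vector field. Its bias is then the derivative of a bounded function along that field (Lemma 4). Subtracting this function from the usual KL potential makes the bias telescope.

With two constraints, the multiplier can circle around $\lambda^*$. An inexact preconditioner can convert this rotation into a steady push against the reward gradient. We construct an attracting periodic orbit on which the two forces balance. The main difficulty is to treat all preconditioners with the same constants. We do so with a parameterization whose two relevant Fisher eigenvalues are stationary at the orbit, so that only two values of the preconditioner matter.

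### 1.2 Related Works

| Result | Constraints | Limiting error due to the inner loop | Inner steps for accuracy $\epsilon$ |
|---|---|---|---|
| C-NPG-PDA [3] | 1 | $\mathcal O(H^{-1/2})$ | $\mathcal O(\epsilon^{-2})$ |
| PD-ANPG [14] | 1 | $\mathcal O(\beta)$ | $\mathcal O(\log(1/\epsilon))$ |
| **Theorem 1** | 1 | none | $\mathcal O(1)$ |
| **Theorems 2 and 3** | 2 | $\Theta(\beta\sqrt{\zeta/\eta})$ | $\Theta(\log(1/\epsilon))$ |

*Table 1: Effect of a restarted inner loop at a fixed ratio $\zeta/\eta$. Remark 1 compares the assumptions.*

**Constrained RL:** Primal-dual NPG was analyzed in [5, 3, 14], using the KL potential of [1]. The additive bias term of [14] reappears in the last-iterate analysis of [15] and, without constraints, in [17]. Lu et al. [12] truncate a different inner loop, which solves a regularized MDP. Baelde [2] studies resonance when the primal and dual updates receive different constraint signals in a non-stationary environment. We know of no earlier lower bound for the bias term of [14], and no earlier argument that removes it at a fixed ratio of learning rates.

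**Games and Nested Optimization:** Gradient descent-ascent can cycle or reach spurious equilibria in reparameterized bilinear games [18]. Natural gradient flows restore the hidden geometry [13], and [6] gives compatibility conditions under which reparameterized gradient descent has small regret. Ji et al. [8] prove a non-vanishing error for a bilevel method with a short inner loop.

**Techniques:** Correcting a potential is the perturbed test function idea of stochastic approximation [10]. Producing net motion from two out-of-phase inputs is classical in nonholonomic control [16]. Lemma 3 uses a conservative policy step in the manner of [9].

## 2 Formulation

Consider a CMDP with a countable state space, a finite action space, discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. The reward $r$ takes values in $[0,1]$ and the cost $c=(c_1,\dots,c_m)$ in $[-1,1]^m$. For $g\in\{r,c_1,\dots,c_m\}$, let $J_g^\pi$ be the expected discounted sum of $g$ under $\pi$, and let $A_g^\pi$ be the advantage function. The normalized state and state-action occupancy measures are $d^\pi$ and $\nu^\pi$. Let $\pi^*$ solve

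$$\max_\pi J_r^\pi\quad\text{subject to}\quad J_{c_i}^\pi\ge0,\quad i=1,\dots,m,$$

and write $J_g^*=J_g^{\pi^*}$.

**Assumption 1.** Some policy $\bar\pi$ satisfies $J_{c_i}^{\bar\pi}\ge c_{\rm slater}>0$ for all $i$.

Let $J_{\rm L}(\pi,\lambda)=J_r^\pi+\lambda\cdot J_c^\pi$. By strong duality (see [5]), there is $\lambda^*\ge0$ with

$$\max_\pi J_{\rm L}(\pi,\lambda^*)=J_r^*,\qquad \lambda^*\cdot J_c^*=0,\qquad \|\lambda^*\|_1\le\frac1{(1-\gamma)c_{\rm slater}}.\tag{1}$$

The last two facts follow from the first by evaluating $J_{\rm L}(\cdot,\lambda^*)$ at $\pi^*$ and $\bar\pi$.

Policies $\pi_\theta$ are indexed by $\theta\in\mathbb R^{\rm d}$, and we write $J_g(\theta)=J_g^{\pi_\theta}$. Define

$$F(\theta)=\mathbf E_{\nu^{\pi_\theta}}\big[\nabla\log\pi_\theta\,\nabla\log\pi_\theta^{\top}\big],\qquad \Gamma(\theta)=J_r^*-J_{\rm L}(\theta,\lambda^*)\ge0 .$$

Where $F$ is invertible, set $\omega_g=F^{-1}\nabla J_g$. The NPG is $\omega^*_{\theta,\lambda}=\omega_r+\sum_i\lambda_i\omega_{c_i}$.

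## 3 Algorithm

Let $\Lambda=[0,\lambda_{\max}]^m$. Starting from $\theta_0$ and any $\lambda_0\in\Lambda$, the outer loop performs

$$\theta_{k+1}=\theta_k+\eta\,\omega_k,\qquad \lambda_{k+1}=\mathcal P_\Lambda\big[\lambda_k-\zeta\hat J_c(\theta_k)\big],\qquad 0\le k<K .\tag{2}$$

Here $\hat J_c$ is the total cost of one rollout of geometric length. It is unbiased, and each coordinate has second moment at most $2/(1-\gamma)^2$ [14]. We write $\tau=\zeta/\eta$, $\omega_k^*=\omega^*_{\theta_k,\lambda_k}$, and $\bar\omega_k$ for the conditional mean of $\omega_k$ given the past. The upper bounds take $\lambda_{\max}\ge2/[(1-\gamma)c_{\rm slater}]$.

We call the inner loop *spectral* if

$$\bar\omega_k=q(F(\theta_k))\,\nabla_\theta J_{\rm L}(\theta_k,\lambda_k)\tag{3}$$

for a scalar function $q$. The exact NPG, the damped NPG and the vanilla gradient have $q(x)=1/x$, $1/(x+\text{const})$ and $1$, respectively.

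Let $\mathcal I=[\mu_F,L_F]$, with $0<\mu_F<L_F$, be the range of the Fisher eigenvalues. We take $q$ to be positive and $C^4$ on $\mathcal I$, and define the *relative bias*

$$\beta=\max_{x\in\mathcal I}|1-u(x)|,\qquad u(x)=xq(x).$$

Call $q$ *centered* if $\max_{\mathcal I}u+\min_{\mathcal I}u=2$. Every positive $q$ becomes centered after multiplication by a constant, which can be absorbed into $\eta$.

PD-ANPG obtains $\omega_k$ from $H$ steps of the accelerated stochastic gradient method of [7], restarted at zero and followed by tail averaging. Appendix B recalls the recursion. We take $H$ even.

**Lemma 1.** *Suppose $\|\nabla\log\pi_\theta\|\le G$ and $L_F\le G^2$. The inner loop of PD-ANPG satisfies (3) with a polynomial $q$ of degree less than $H$. Its relative bias is at most $C_1e^{-C_2H}$, with $C_1,C_2>0$ depending only on $\mu_F$ and $G$. For fixed $H$, every conditional moment of $\omega_k$ is bounded.*

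## 4 Analysis

**Assumption 2.** The map $\theta\mapsto\log\pi_\theta(a|s)$ is $C^3$. Its derivatives of orders one to three have norm at most $G$, uniformly in $(\theta,s,a)$.

We enlarge $G$ if necessary so that $L_F\le G^2$.

**Assumption 3.** There is a measurable set $U\ni\theta_0$ such that, for $\theta\in U$, the spectrum of $F(\theta)$ lies in $\mathcal I$ and

$$\Big|\tfrac1{1-\gamma}A_g^{\pi_\theta}(s,a)-\omega_g(\theta)\cdot\nabla\log\pi_\theta(a|s)\Big|\le\sqrt{\epsilon_{\rm bias}}\qquad\text{for all }s,a,g.$$

Whenever $\theta_k\in U$, the conditional second moment of $\omega_k$ is at most $W^2$.

**Remark 1.** Compared with [14], we use one more derivative, and we measure the approximation error uniformly instead of in $L^2(\nu^{\pi^*})$. On the other hand, [14] requires $U=\mathbb R^{\rm d}$. Naskar et al. [17] showed for unconstrained MDPs that such global assumptions already put every policy within the approximation floor. We therefore allow an arbitrary $U$. For example, take a finite CMDP with fully supported $\rho$, and softmax policies with one logit per state fixed at zero. Then every bounded $U$ is admissible, with $\epsilon_{\rm bias}=0$.

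Let $K_U$ be the first $k$ with $\theta_k\notin U$, capped at $K$. For a random sequence $x_k$, put $\langle x_k\rangle=\frac1K\mathbf E\sum_{k<K_U}x_k$. Our error measure is

$$\mathcal E_K=\max\Big\{\langle J_r^*-J_r(\theta_k)\rangle,\ \max_i\langle-J_{c_i}(\theta_k)\rangle\Big\}.$$

If the run stays in $U$, these are the optimality gap and constraint violation of [14]. In general, those quantities are at most $\mathcal E_K+\Pr(K_U<K)/(1-\gamma)$. Finally, define

$$D(\theta)=\mathbf E_{s\sim d^{\pi^*}}KL\big(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big),\qquad \delta_K=\frac{1+D(\theta_0)}{\eta K}+\eta W^2+\frac1{\zeta K}+\zeta .$$

We assume $D(\theta_0)<\infty$. Learning rates proportional to $K^{-1/2}$ give $\delta_K=\mathcal O(K^{-1/2})$.

In the upper bounds, $C$ denotes constants depending only on $(G,\gamma,\lambda_{\max},m)$. Constants $C'$ may also depend on $\mathcal I$ and $c_{\rm slater}$. The norm $\|\cdot\|_{C^n}$ bounds a function and its first $n$ derivatives.

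### 4.1 A Corrected Local-to-Global Lemma

Let $g^*(\theta)=\mathbf E_{\nu^{\pi^*}}\nabla\log\pi_\theta=-\nabla D(\theta)$. The next lemma extends the argument of [14] by a function $\chi$ that we are free to choose.

**Lemma 2.** *Let Assumptions 1–3 hold, and let $\chi:\mathbb R^{\rm d}\to\mathbb R$ satisfy $\|\chi\|_{C^2}\le1$. Both $\mathcal E_K$ and $\langle\Gamma(\theta_k)+\lambda_k\cdot J_c^*\rangle$ are at most*

$$\big\langle g^*(\theta_k)\cdot(\omega_k^*-\bar\omega_k)-\nabla\chi(\theta_k)\cdot\bar\omega_k\big\rangle+C\big(\sqrt{\epsilon_{\rm bias}}+\delta_K\big).\tag{4}$$

Taking $\chi=0$ and bounding each summand by its absolute value gives the known $\mathcal O(\beta)$ term.

### 4.2 One Constraint: The Bias Cancels

The first lemma controls the NPG at $\lambda^*$. The second supplies $\chi$.

**Lemma 3.** *Under Assumptions 1–3, $\|\omega^*_{\theta,\lambda^*}\|\le C'(\Gamma(\theta)+\sqrt{\epsilon_{\rm bias}})$ for all $\theta\in U$.*

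**Lemma 4.** *Let $X$ be a vector field and $J$ a function on $\mathbb R^{\rm d}$, with $\|X\|_{C^2},\|J\|_{C^3}\le B$. Suppose $\nabla J\cdot X\ge2v>0$ on $U$. For every $b$ with $\|b\|_{C^2}<\infty$, there is $\chi$ such that*

$$\nabla\chi\cdot X=b\ \text{ on }U,\qquad \|\chi\|_{C^2}\le C_{B,v}\|b\|_{C^2}.$$

The following theorem allows any smooth relative error, spectral or not.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose $m=1$ or, more generally, that $J^*_{c_i}\ge c_{\rm slater}/2$ for all but at most one $i$. There is $\beta_0>0$, depending only on $(G,\gamma,\lambda_{\max},m,\mathcal I,c_{\rm slater})$, with the following property. If*

$$\bar\omega_k=(I-R(\theta_k))\,\omega_k^*\quad\text{whenever }\theta_k\in U$$

*for a matrix field $R$ on $\mathbb R^{\rm d}$ with $\|R\|_{C^2}\le\beta_0$, then for all $\eta,\zeta,K$,*

$$\max\{\mathcal E_K,\langle\Gamma(\theta_k)\rangle\}\le C\big(\sqrt{\epsilon_{\rm bias}}+\delta_K\big).$$

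Up to a constant factor, this is the bound that Lemma 2 gives for an exactly unbiased estimate.

**Corollary 1.** *Under the assumptions of Theorem 1 on the CMDP and the policy class, there is $H_0$, independent of $\epsilon$ and $\epsilon_{\rm bias}$, such that the following holds. PD-ANPG with $H=H_0$ and $\eta,\zeta\propto K^{-1/2}$ achieves $\mathcal E_K\le C\sqrt{\epsilon_{\rm bias}}+\epsilon$ with $\mathcal O(\epsilon^{-2})$ expected samples.*

**Remark 2.** Suppose $\epsilon_{\rm bias}=0$ and $\Gamma\ge\Delta>0$ on $U$. Theorem 1 then gives $\mathbf E K_U=\mathcal O(\sqrt K/\Delta)$. The iterates leave such a region after a vanishing fraction of the run, even when $\Delta$ is far smaller than the bias.

### 4.3 Two Constraints: The Bias Accumulates

We first sharpen the general upper bound. The bias term in [14] does not involve $\zeta$, but a slower dual update does reduce its effect.

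**Theorem 2.** *Let Assumptions 1–3 and (3) hold, with $\beta\le\bar\beta<1$. For any $m$,*

$$\mathcal E_K\le C\big(\sqrt{\epsilon_{\rm bias}}+\delta_K\big)+C'\beta\sqrt{\frac{\tau+\delta_K}{1-\bar\beta}} .$$

With two constraints, the limiting term $\beta\sqrt\tau$ is attained.

**Theorem 3.** *Let $m=2$. Fix $\mathcal I$ with $L_F>36\mu_F$, numbers $\bar\beta<1$ and $\bar\tau,\lambda_{\max}>0$, and a point $\lambda_0$ in the interior of $\Lambda$. There are $G,c_*>0$, depending only on these data, such that the following holds.*

*For every centered $q$ with $0<\beta\le\bar\beta$ and every $\tau\in(0,\bar\tau]$, there are a finite CMDP with two actions, a three-parameter policy class, a set $U$ and a point $\theta_0$ that satisfy Assumptions 1–3 with $\epsilon_{\rm bias}=0$. Run (2) on this instance with $\eta=\eta_0/\sqrt K$ and $\zeta=\tau\eta$, for any $\eta_0>0$. If $\omega_k$ satisfies (3) and has bounded conditional fourth moment on $U$, then*

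$$\Pr(K_U<K)=\mathcal O(K^{-1/2}),\qquad \liminf_{K\to\infty}\mathcal E_K\ge c_*\,\beta\sqrt\tau .$$

The Slater constant of the instance depends only on $\lambda_0$, so $\lambda_{\max}$ can be chosen as in Section 3. The run stays in $U$ with probability tending to one, so the lower bound also holds for the errors averaged over all $K$ iterations.

**Corollary 2.** *Consider the setting of Theorem 3 with $\tau$ fixed.*

*(a) The limiting error vanishes on all instances with $\epsilon_{\rm bias}=0$ if and only if $q(x)$ is a multiple of $1/x$ on $\mathcal I$.*

*(b) If a centered polynomial $q$ of degree less than $H$, with $\beta\le\bar\beta$, has limiting error at most $\epsilon$ on these instances, then $H=\Omega(\log(1/\epsilon))$.*

*Proof.* Part (a) follows from Theorems 2 and 3 after centering. For (b), the polynomial $1-u$ has degree at most $H$ and equals $1$ at zero. The extremal property of Chebyshev polynomials gives
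$$\beta\ge\Big(\frac{\sqrt{L_F}-\sqrt{\mu_F}}{\sqrt{L_F}+\sqrt{\mu_F}}\Big)^H.$$
Now apply Theorem 3. ∎

By Lemma 1 and Theorem 2, the inner loop of PD-ANPG attains this order. Its logarithmic length is therefore unnecessary for the single constraint considered in [14], and necessary for two.

## 5 Conclusions and Limitations

A small relative error in the natural gradient costs only a constant factor under one constraint. Under two constraints, it can produce a floor of order $\beta\sqrt{\zeta/\eta}$.

The upper bounds say nothing about the run after it leaves $U$, and our threshold $\beta_0$ may be very small. The lower bound uses a parameterization built for the purpose and an interior initial multiplier, whereas [14] starts from $\lambda_0=0$. It concerns estimates of the form (3), so it does not cover inner loops that are warm-started from the previous iteration.

## A Helper Lemma

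**Lemma 5.** *Let Assumption 2 hold.*

*(a) The norms $\|J_g\|_{C^3}$, $\|F\|_{C^2}$ and $\|g^*\|_{C^2}$ are at most $C$.*

*(b) Every $\phi\in C^4(\mathcal I)$ has an extension to $\mathbb R$ with $\|\phi(F(\cdot))\|_{C^2}\le C'\|\phi\|_{C^4(\mathcal I)}$.*

*(c) Under Assumption 3, for every policy $\pi$ and every $\theta\in U$,*

$$\big|J_g^\pi-J_g(\theta)-\omega_g(\theta)\cdot\mathbf E_{\nu^\pi}\nabla\log\pi_\theta\big|\le\sqrt{\epsilon_{\rm bias}}.$$

*Proof.* (a) Write $J_g$ and $F$ as discounted sums over $t$ of expectations over the first $t+1$ steps. Differentiating the trajectory likelihood $n\le3$ times introduces a factor of norm at most $C(t+1)^n$, which is summable against $\gamma^t$. The bound on $g^*$ is immediate.

(b) Extend $\phi$ to a function with support in a fixed bounded interval and comparable $C^4$ norm. Then $\phi(F)=\int\hat\phi(t)e^{itF}dt$, where $|\hat\phi(t)|\le C'\|\phi\|_{C^4}/(1+t^4)$. By Duhamel's formula and (a), $\|e^{itF(\cdot)}\|_{C^2}\le C(1+t^2)$. Integrating proves the claim.

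(c) Insert Assumption 3 into the performance difference identity $J_g^\pi-J_g(\theta)=\mathbf E_{\nu^\pi}A_g^{\pi_\theta}/(1-\gamma)$ of [9]. ∎

## B Proof of Lemma 1

Starting from $\mathbf x_0=\mathbf v_0=0$, the loop sets

$$\mathbf y_h=\alpha\mathbf x_h+(1-\alpha)\mathbf v_h,\qquad \mathbf x_{h+1}=\mathbf y_h-\delta\hat G_h,\qquad \mathbf v_{h+1}=\beta'\mathbf y_h+(1-\beta')\mathbf v_h-\xi\hat G_h .$$

It returns the average of $\mathbf x_h$ over $H/2<h\le H$. The parameters in [14] depend only on $\mu_F,G$, and satisfy $\alpha,\beta'\in(0,1)$ and $0<\xi<\delta=1/(5G^2)$.

The estimate $\hat G_h$ uses fresh samples and has conditional mean $F\mathbf y_h-\nabla_\theta J_{\rm L}$. Taking expectations gives (3) with $\deg q<H$. Moreover, $\hat G_h$ is affine in $\mathbf y_h$, with a bounded linear part and a constant term that has geometric tails. This gives the moment bounds.

In an eigendirection of $F$ with eigenvalue $x\in[\mu_F,G^2]$, each step multiplies the mean errors of $(\mathbf x_h,\mathbf v_h)$ by a $2\times2$ matrix. Its determinant and trace satisfy

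$$\det=\alpha(1-\beta')(1-\delta x)\in(0,1),\qquad {\rm tr}=1+\alpha(1-\beta')-x\big(\alpha\delta+(1-\alpha)\xi\big)>0,$$
$$1-{\rm tr}+\det=x\big(\alpha\beta'\delta+(1-\alpha)\xi\big)>0 .$$

Its spectral radius is therefore below one. By compactness, its powers decay exponentially, uniformly in $x$. Averaging over $h>H/2$ bounds $|1-u(x)|$ as claimed. ∎

## C Proof of Lemma 2

Let $\ell_k=J_{\rm L}(\pi^*,\lambda_k)-J_{\rm L}(\theta_k,\lambda_k)$. The function $D-\chi$ is at least $-1$, has gradient $-(g^*+\nabla\chi)$, and has Hessian of norm at most $G+1$. The event $\{k<K_U\}$ is determined before step $k$. Taylor expansion and summation therefore give

$$\big\langle(g^*+\nabla\chi)(\theta_k)\cdot\bar\omega_k\big\rangle\le\frac{D(\theta_0)+2}{\eta K}+\frac{(G+1)\eta W^2}2 .$$

Lemma 5(c) gives $\ell_k\le g^*(\theta_k)\cdot\omega_k^*+(1+m\lambda_{\max})\sqrt{\epsilon_{\rm bias}}$ for $k<K_U$. Hence $\langle\ell_k\rangle$ is at most (4).

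Fix $\lambda\in\Lambda$. Expanding $\|\lambda_{k+1}-\lambda\|^2$ and using that the projection is non-expansive,

$$\big\langle(\lambda_k-\lambda)\cdot J_c(\theta_k)\big\rangle\le\frac{m\lambda_{\max}^2}{2\zeta K}+\frac{m\zeta}{(1-\gamma)^2}.$$

Adding $\langle\ell_k\rangle$ to both sides yields

$$\big\langle J_r^*-J_{\rm L}(\theta_k,\lambda)+\lambda_k\cdot J_c^*\big\rangle\le\langle\ell_k\rangle+C\delta_K .$$

Recall that $\lambda_k\cdot J_c^*\ge0$. The choice $\lambda=0$ bounds the optimality gap, and $\lambda=\lambda^*$ bounds $\langle\Gamma(\theta_k)+\lambda_k\cdot J_c^*\rangle$. Finally, $\lambda^*+e_i\in\Lambda$ by (1) and $\lambda_{\max}\ge2$. Since $\Gamma\ge0$, this choice bounds $\langle-J_{c_i}(\theta_k)\rangle$. ∎

## D Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Write $\omega=\omega^*_{\theta,\lambda^*}$ and $\tilde A=(A_r^{\pi_\theta}+\lambda^*\cdot A_c^{\pi_\theta})/(1-\gamma)$. We may assume $G\|\omega\|>(1+\|\lambda^*\|_1)\sqrt{\epsilon_{\rm bias}}$, since otherwise the claim holds. Assumption 3 then gives $|\tilde A|\le2G\|\omega\|$.

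For $t\in(0,1]$, define

$$\pi'(a|s)=\pi_\theta(a|s)\Big(1+\frac{t\,\omega\cdot\nabla\log\pi_\theta(a|s)}{G\|\omega\|}\Big).$$

This is a policy because the score has mean zero. It is within $t$ of $\pi_\theta$ in $\ell_1$ at every state, so $\|d^{\pi'}-d^{\pi_\theta}\|_1\le t/(1-\gamma)$.

Let $f(s)=\sum_a\pi'(a|s)\tilde A(s,a)$. The advantage has mean zero under $\pi_\theta$, so $|f|\le2tG\|\omega\|$. The policy gradient theorem gives

$$\mathbf E_{d^{\pi_\theta}}f=\frac{t\,\omega^\top F\omega}{G\|\omega\|}\ge\frac{t\mu_F\|\omega\|}G .$$

By (1) and the performance difference identity,

$$\Gamma(\theta)\ge\mathbf E_{d^{\pi'}}f\ge\Big(\frac{t\mu_F}G-\frac{2t^2G}{1-\gamma}\Big)\|\omega\|.$$

Taking $t=(1-\gamma)\mu_F/(4G^2)$ gives $\Gamma(\theta)\ge(1-\gamma)\mu_F^2\|\omega\|/(8G^3)$. ∎

*Proof of Lemma 4.* Let $\Phi_t$ be the flow of $X$. Choose a smooth $\vartheta$ with $\vartheta(x)\ge\max\{0,v-x\}$ everywhere and $\vartheta(x)=0$ for $x\ge2v$. Put $V=\vartheta(\nabla J\cdot X)$, which vanishes on $U$. Choose a smooth $\Psi$ with $\Psi(0)=1$ and $\Psi=0$ on $[1,\infty)$. Define

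$$\chi(\theta)=-\int_0^\infty b(\Phi_t\theta)\,\Psi\Big(\int_0^tV(\Phi_{t'}\theta)\,dt'\Big)\,dt .$$

The inner integral is at least $vt-[J(\Phi_t\theta)-J(\theta)]\ge vt-2B$. The integrand therefore vanishes for $t\ge(1+2B)/v$, whatever $\theta$ is. On this bounded time interval, Grönwall's inequality bounds the first two derivatives of $\Phi_t$ in terms of $B$ and $v$. This proves the norm bound.

Replacing $\theta$ by $\Phi_h\theta$ changes both lower limits of integration from $0$ to $h$. Differentiating at $h=0$ gives

$$\nabla\chi\cdot X(\theta)=b(\theta)+V(\theta)\int_0^\infty b(\Phi_t\theta)\,\Psi'\Big(\int_0^tV(\Phi_{t'}\theta)\,dt'\Big)dt .$$

The last term vanishes on $U$. ∎

## E Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If $\sqrt{\epsilon_{\rm bias}}>c_{\rm slater}/8$, then $1/(1-\gamma)\le4\lambda_{\max}\sqrt{\epsilon_{\rm bias}}$ and the claim is trivial. Assume otherwise. By Lemma 5, each $\omega_g$ extends from $U$ to a field on $\mathbb R^{\rm d}$ with $C^2$ norm at most $C'$.

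Call constraint $i$ *slack* if $J^*_{c_i}\ge c_{\rm slater}/2$. For a slack constraint, $\lambda_i^*=0$ by (1). If all constraints are slack, set $\chi=0$.

Otherwise, let constraint 1 be the exception. Lemma 5(c), applied to $\bar\pi$ and $\pi^*$, shows that on $U$,

$$c_{\rm slater}/2\le J_{c_1}^{\bar\pi}-J^*_{c_1}\le2G\|\omega_{c_1}\|+2\sqrt{\epsilon_{\rm bias}}.$$

Thus $\|\omega_{c_1}\|\ge c_{\rm slater}/(8G)$. Let $X=(I-R)\omega_{c_1}$. For $\beta_0\le\mu_F/(2L_F)$,

$$\nabla J_{c_1}\cdot X=\omega_{c_1}^\top F(I-R)\omega_{c_1}\ge\frac{\mu_F}2\Big(\frac{c_{\rm slater}}{8G}\Big)^2\quad\text{on }U.$$

Apply Lemma 4 with $J=J_{c_1}$ and $b=g^*\cdot R\,\omega_{c_1}$. It gives $\chi$ with $\|\chi\|_{C^2}\le C'\beta_0$, which is at most one for small $\beta_0$.

In both cases, the summand in (4) equals $e(\theta_k)\cdot\omega_k^*$, where

$$e=R^\top g^*-(I-R)^\top\nabla\chi,\qquad\|e\|\le C'\beta_0 .$$

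If constraint 1 is not slack, then $e\cdot\omega_{c_1}=b-\nabla\chi\cdot X=0$ on $U$. Now decompose

$$\omega_k^*=\omega^*_{\theta_k,\lambda^*}+\sum_i(\lambda_{k,i}-\lambda_i^*)\,\omega_{c_i}(\theta_k).$$

For $k<K_U$ and $\beta_0$ small enough, Lemma 3 gives

$$e(\theta_k)\cdot\omega_k^*\le C'\beta_0\Big(\Gamma(\theta_k)+\sqrt{\epsilon_{\rm bias}}+\sum_{i\text{ slack}}\lambda_{k,i}\Big)\le\tfrac12\big(\Gamma(\theta_k)+\lambda_k\cdot J_c^*+\sqrt{\epsilon_{\rm bias}}\big).$$

Let $Z=\langle\Gamma(\theta_k)+\lambda_k\cdot J_c^*\rangle$, which is finite. Lemma 2 now reads

$$\max\{\mathcal E_K,Z\}\le Z/2+C(\sqrt{\epsilon_{\rm bias}}+\delta_K).$$

This bounds $Z$, and then $\mathcal E_K$. ∎

*Proof of Corollary 1.* On $U$ we have $R=(1-u)(F)$. By Lemma 1 and Markov's inequality for polynomials, $\|1-u\|_{C^4(\mathcal I)}\le C'H^8e^{-C_2H}$. Lemma 5(b) then gives $\|R\|_{C^2}\le\beta_0$ for a constant $H=H_0$. Theorem 1 applies with $K=\mathcal O(\epsilon^{-2})$, and each outer step uses $\mathcal O(H_0/(1-\gamma))$ samples in expectation. ∎

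## F Proof of Theorem 2

Write $\nabla_k=\nabla_\theta J_{\rm L}(\theta_k,\lambda_k)$. With $\chi=0$, the summand in (4) is at most $G\beta\|\nabla_k\|/\mu_F$.

On $\mathcal I$ we have $q\ge(1-\bar\beta)/L_F$. By Lemma 5(a), the primal step therefore increases $J_{\rm L}$ in conditional expectation by at least

$$\eta(1-\bar\beta)\|\nabla_k\|^2/L_F-C\eta^2W^2 .$$

The dual step changes $J_{\rm L}$ by at most $C\zeta$ in expectation. Since $J_{\rm L}$ is bounded, summing over $k<K_U$ gives

$$\langle\|\nabla_k\|^2\rangle\le C'(\tau+\delta_K)/(1-\bar\beta).$$

The Cauchy–Schwarz inequality and Lemma 2 finish the proof. ∎

## G Proof of Theorem 3

### G.1 Two Eigenvalues

Since $q$ is centered, $u$ has oscillation $2\beta$ on $\mathcal I$. Choose a closed interval in the interior of $\mathcal I$ whose endpoints have ratio at least 36, and on which the oscillation is at least $3\beta/2$. Each of its points differs from one of its endpoints by a factor of at least 6. Join the maximizer and minimizer of $u$ through the endpoints, using at most three such pairs. One pair $x_1<x_2$ then satisfies

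$$x_2/x_1\ge6,\qquad|u_1-u_2|\ge\beta/2,\qquad\text{where }u_i=u(x_i).$$

Define

$$\bar x=\sqrt{x_1x_2},\qquad\sigma=\sqrt{x_2/x_1},\qquad j=\frac{u_1-u_2}{\sigma-1/\sigma},\qquad\kappa=\pm(\sigma^{1/2}-\sigma^{-1/2}),$$

with the sign chosen so that $j\kappa<0$. Since $\sigma-1/\sigma>2$,

$$|j|\le\tfrac12\max(u_1,u_2),\qquad|j\kappa|=\frac{|u_1-u_2|}{\sigma^{1/2}+\sigma^{-1/2}}\ge\frac\beta4\Big(\frac{\mu_F}{L_F}\Big)^{1/4}.\tag{5}$$

### G.2 The CMDP

Take $\gamma=0$ and actions $a=\pm1$. With probability $1/2$ the state is a special state $o$. Otherwise it is a uniformly distributed unit vector $s\in\mathbb R^2$. Section G.6 replaces this circle by a finite polygon. With $c_0=1/(2+2\|\lambda_0\|)$, set

$$c(s,a)=c_0\,a\,s,\quad r(s,a)=\tfrac12-\lambda^*\cdot c(s,a),\quad c(o,a)=0,\quad r(o,a)=\tfrac12+\Delta a .$$

We will choose $\Delta\in(0,\frac12]$ and $\lambda^*\ge0$ with $\|\lambda^*-\lambda_0\|\le1$, so that $r\in[0,1]$.

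For every policy, $J_r+\lambda^*\cdot J_c=\frac12+\frac\Delta2\mathbf E[a|o]$. Playing uniformly on the circle and $+1$ at $o$ gives $J_c=0$. Hence $J_r^*=(1+\Delta)/2$, and $\lambda^*$ satisfies (1).

For $y\in\mathbb R^2$ and $z$ near $z_0=\pi/(4\sqrt2)$, consider the policies

$$\pi(a|s)\propto e^{a\,y\cdot s},\qquad\pi(a|o)=\tfrac12\big(1+a\sin(\sqrt2z)\big).$$

Every advantage function is a linear combination of the scores in $(y,z)$. So $\epsilon_{\rm bias}=0$ in any smooth invertible reparameterization.

Let $\psi(y)=\frac12\mathbf E_s\log\cosh(y\cdot s)$, with $s$ uniform on the circle, and let $p=c_0(\lambda-\lambda^*)$. Then

$$J_c=c_0\nabla\psi(y),\qquad J_{\rm L}=\tfrac12+p\cdot\nabla\psi(y)+\tfrac\Delta2\sin(\sqrt2z),\qquad\Gamma=\tfrac\Delta2\big(1-\sin(\sqrt2z)\big).$$

Write $y=\varrho(\cos\varphi,\sin\varphi)$ with $\varphi\in\mathbb R$. The function $\psi$ depends only on $\varrho$, and $\psi'$ is increasing and concave on $[0,\infty)$, with $\psi'(0)=0$. In the coordinates $(\varrho,\varphi,z)$, the Fisher matrix is

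$$F_0={\rm diag}(\psi'',\ \varrho\psi',\ 1).$$

### G.3 The Parameterization

Fix a small $\varrho_0>0$, to be specified in G.4. Put

$$g_0=\varrho_0\psi'(\varrho_0),\qquad f(\varrho)=\varrho\psi'(\varrho)/g_0,\qquad w=f'(\varrho_0).$$

Concavity of $\psi'$ gives $0<w\le2/\varrho_0$.

For $v\in\mathbb R^2$ with $\|v\|\le1$, let $(\tilde\varphi,\tilde z)=(\varphi,z)+\frac12(\varrho-\varrho_0)^2v$. Define the policy parameter by

$$\theta=\Theta(\varrho,\varphi,z)=\bar x^{-1/2}\Big(\frac{\sqrt{f(\varrho)}}\alpha\cos(\alpha\tilde z),\ \frac{\sqrt{f(\varrho)}}\alpha\sin(\alpha\tilde z),\ \sqrt{g_0}\,\tilde\varphi+\kappa\tilde z\Big),$$

where $\alpha>0$ is chosen below. For $(\varrho,z)$ near $(\varrho_0,z_0)$, this is a diffeomorphism onto a tube parallel to the third axis.

Let $O=({\rm D}\Theta)F_0^{-1/2}$ and $M=O^\top O$. Then $F(\theta)=(OO^\top)^{-1}$ has the same spectrum as $M^{-1}$. Direct differentiation shows that $M$ depends only on $\varrho$, and that

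$$M=\begin{pmatrix}M_{11}(\varrho)&(\varrho-\varrho_0)\tilde v^\top\\(\varrho-\varrho_0)\tilde v&\hat M(\varrho)/\bar x\end{pmatrix}+\mathcal O\big((\varrho-\varrho_0)^2\big),\qquad\hat M=\begin{pmatrix}1/f&\kappa/\sqrt f\\\kappa/\sqrt f&\kappa^2+f\end{pmatrix}.$$

Here $\tilde v$ is an invertible linear image of $v$, and $M_{11}(\varrho_0)=w^2/(4\bar x\alpha^2\psi''(\varrho_0))$. Choose $\alpha$ so that $M_{11}(\varrho_0)=1/x_i$, where $i$ is the index of the smaller of $u_1,u_2$.

The matrix $\hat M$ has determinant one. Its trace $\kappa^2+f+1/f$ is stationary at $\varrho_0$, where it equals $\sigma+1/\sigma$. The eigenvalues of $\hat M/\bar x$ are therefore $1/x_1$ and $1/x_2$, up to $\mathcal O((\varrho-\varrho_0)^2)$. In particular, the spectrum of $F$ lies in the interior of $\mathcal I$ on a thin tube.

To define the class on all of $\mathbb R^3$, use a smooth cutoff in $(\varrho,z)$ that equals one near $(\varrho_0,z_0)$. With it, interpolate $y$ and the logit at $o$ to the constants $(1,1)$ and $0$ outside the tube. That constant policy is strictly feasible, with a margin depending only on $c_0$. The parameters $(\bar x,\kappa,\alpha,v)$ range over a compact set determined by $\mathcal I$ and $\varrho_0$, on which $\bar x,\alpha>0$. So the cutoff, and the constant $G$ in Assumption 2, can be chosen independently of $q$ and $\tau$.

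### G.4 A Periodic Orbit

Consider the mean dynamics $\dot\theta=q(F)\nabla_\theta J_{\rm L}$, $\dot\lambda=-\tau J_c$. Let $p_1,p_2$ be the components of $p$ along $(\cos\varphi,\sin\varphi)$ and $(-\sin\varphi,\cos\varphi)$. Put $\tau'=c_0^2\tau$ and

$$N=F_0^{-1/2}\nabla_{(\varrho,\varphi,z)}J_{\rm L}=\Big(\sqrt{\psi''}\,p_1,\ \sqrt{\psi'/\varrho}\;p_2,\ h(z)\Big),\qquad h(z)=\frac{\Delta\cos(\sqrt2z)}{\sqrt2}.$$

Let $T(\varrho)=u(M^{-1})$, which equals $O^{-1}q(F)O^{-\top}$. The dynamics become

$$\big(\sqrt{\psi''}\,\dot\varrho,\ \sqrt{\varrho\psi'}\,\dot\varphi,\ \dot z\big)=TN,\qquad\dot p_1=-\tau'\psi'+\dot\varphi\,p_2,\qquad\dot p_2=-\dot\varphi\,p_1 .\tag{6}$$

After substituting for $\dot\varphi$, this is an autonomous system in $(\varrho,p_1,p_2,z)$.

The eigenvalues of $\hat M$ are stationary at $\varrho_0$. To first order, we may therefore replace the function $x\mapsto u(\bar x/x)$ by its affine interpolant at $\sigma$ and $1/\sigma$. The lower block of $T$ is then ${\rm const}\cdot I+j\hat M+\mathcal O((\varrho-\varrho_0)^2)$. With $S=T_{22}-T_{23}^2/T_{33}$, we obtain, to first order in $\varrho-\varrho_0$,

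$$T_{23}=\frac{j\kappa}{\sqrt f},\qquad T_{33}=T_{33}(\varrho_0)+j(f-1),\qquad S=\frac{u_1u_2}{T_{33}} .\tag{7}$$

At $\varrho_0$ we have $T_{12}=T_{13}=0$ and $T_{11}=\min(u_1,u_2)$. Both $T_{33}$ and $S$ lie between $u_1$ and $u_2$ there, hence in $[1-\bar\beta,2]$.

Evaluating at $\varrho_0$, set

$$\bar p=\sqrt{\tau'g_0/S},\qquad h_0=\frac{|j\kappa|}{T_{33}}\,\psi'\sqrt{\tau'/S},\qquad\Delta=2h_0 .$$

Then $h(z_0)=h_0$. At $(\varrho,p_1,p_2,z)=(\varrho_0,0,\bar p,z_0)$, we get $\dot\varrho=\dot z=0$ and $\dot\varphi=S\bar p/\varrho_0$. Hence $\dot p_1=\dot p_2=0$, and this point is an equilibrium of the reduced system. It describes a periodic orbit of policies along which $\lambda$ circles $\lambda^*$ at radius $\bar p/c_0$.

As $\varrho_0\to0$, both this radius and $\Delta$ tend to zero, uniformly in $q$ and $\tau\le\bar\tau$. Fix $\varrho_0$ so that $\Delta\le1/2$ and the radius is at most $\min\{1,{\rm dist}(\lambda_0,\partial\Lambda)/3\}$. Set

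$$\theta_0=\Theta(\varrho_0,0,z_0),\qquad\lambda^*=\lambda_0-(0,\bar p/c_0).$$

The run then starts on the orbit, and the orbit stays in the interior of $\Lambda$. By (5),

$$\Delta\ge c'\beta\sqrt\tau,\tag{8}$$

where $c'>0$ depends only on the data fixed in the theorem.

### G.5 The Orbit Is Attracting

We linearize (6) at the equilibrium. The terms $T_{21}N_1$ and $T_{31}N_1$ are of second order. Dropping them gives

$$\dot z=T_{33}\Big(h-\frac{|T_{23}|}{T_{33}}\sqrt{\psi'/\varrho}\;p_2\Big),\qquad\dot p_1=\frac{Sp_2^2}\varrho-\tau'\psi'+\frac{T_{23}N_2}{T_{33}\psi'}\,\dot z .$$

Using (7), define at $\varrho_0$

$$k_1=\frac S{T_{11}\varrho_0}=\frac{\max(u_1,u_2)}{T_{33}\varrho_0},$$
$$k_2=\Big(\log\frac{|T_{23}|\sqrt{\psi'/\varrho}}{T_{33}}\Big)'=-\frac1{\varrho_0}-\frac{jw}{T_{33}},\qquad k_3=\Big(\log\frac{\varrho\psi'}S\Big)'=w+\frac{jw}{T_{33}} .$$

By (5) and $w\le2/\varrho_0$, we have $|j|w/T_{33}\le k_1$. Therefore

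$$k_1-k_2>0,\qquad2k_1+k_3>0 .\tag{9}$$

Since $h'(z_0)<0$, we may use the linear coordinates

$$\xi_1=\varrho-\varrho_0,\quad\xi_2=T_{11}p_1,\quad\xi_3=\frac{p_2-\bar p}{\bar p},\quad\xi_4=\frac{h'(z_0)}{h_0}(z-z_0)-\xi_3-k_2\xi_1 .$$

In these coordinates $\dot z=T_{33}h_0\xi_4$ to first order. The linearized system is

$$\begin{aligned}\dot\xi_1&=\xi_2+k_0\xi_1,&\dot\xi_2&=A_1(2\xi_3-k_3\xi_1)-A_2\xi_4,\\\dot\xi_3&=-k_1\xi_2,&\dot\xi_4&=-A_3\xi_4+(k_1-k_2)\xi_2-k_0k_2\xi_1,\end{aligned}\tag{10}$$

where

$$A_1=T_{11}\tau'\psi',\quad A_2=\frac{T_{11}T_{33}h_0^2}{\psi'},\quad A_3=T_{33}|h'(z_0)|,\quad k_0=\frac{T_{12}'N_2+T_{13}'h_0}{\sqrt{\psi''}} .$$

The numbers $A_1,A_2,A_3$ are positive. Only $k_0$ depends on $v$, and it does so linearly.

For $k_0=0$, the characteristic polynomial of (10), in the variable $t$, is

$$t\,\big[t^3+A_3t^2+\big(\Omega+A_2(k_1-k_2)\big)t+A_3\Omega\big],\qquad\Omega=A_1(2k_1+k_3).$$

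By (9) and the Routh–Hurwitz criterion, all roots of the cubic have negative real part.

For $k_0\ne0$, the matrix of (10) is nonsingular. Indeed, setting the right-hand sides to zero forces $\xi_2,\xi_1,\xi_4,\xi_3$ to vanish, in that order. Only one column depends on $k_0$, so the determinant is a nonzero multiple of $k_0$. For small $k_0$ of the appropriate sign, the simple zero eigenvalue therefore becomes negative, and all four eigenvalues have negative real part.

It remains to check that $k_0$ is not identically zero as a function of $v$. Take $\tilde v$ along the eigenvector $\mathbf n$ of $\hat M(\varrho_0)/\bar x$ whose eigenvalue differs from $M_{11}(\varrho_0)$. The derivative of a matrix function multiplies each entry of the perturbation, in an eigenbasis, by the corresponding divided difference [4]. Thus

$$(T_{12}',T_{13}')=\frac{u_1-u_2}{1/x_1-1/x_2}\,\tilde v\ne0 .$$

The lower block of $T$ is symmetric, has $\mathbf n$ as an eigenvector, and maps $(N_2,h_0)$ to $(SN_2,0)$. The first coordinate of $\mathbf n$ is nonzero because $\kappa\ne0$. Hence $\mathbf n\cdot(N_2,h_0)\ne0$, and so $k_0\neq0$. We fix a small $v$ for which (10) is stable.

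### G.6 Finitely Many States and Sampling Noise

From here on, unnamed constants may depend on the instance and the estimator.

By stability, there are a positive definite quadratic form $V(\xi)$ and numbers $a_0,v_0>0$ such that $\dot V\le-a_0V$ on $\{V\le2v_0\}$. Let $U$ be a thin tube on which the cutoff equals one, $\Gamma\ge\Delta/7$, and the spectrum of $F$ stays in a compact subset of the interior of $\mathcal I$. This is possible because $(1-1/\sqrt2)/2>1/7$. Decrease $v_0$ so that, on $\{V\le2v_0\}$, we have $\theta\in U$ and $\lambda$ is bounded away from $\partial\Lambda$.

Now replace the circle of states by a regular $n$-gon, keeping the parameterization. The identities for $J_r^*$ and $\Gamma$, the value $\epsilon_{\rm bias}=0$ and the bound $G$ are unchanged. As $n\to\infty$, the function $\psi$ and its derivatives converge uniformly on compact sets. The mean dynamics therefore converge uniformly on $\{V\le2v_0\}$. For large $n$, the Slater and spectral conditions persist, and

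$$\dot V\le-a_0(V-v_0/2)\quad\text{on }\{V\le v_0\}.$$

Regard $V$ as a function of $(\theta,\lambda)$. Flatten it smoothly between the levels $v_0$ and $2v_0$, and extend it by a constant. It then has bounded first and second derivatives everywhere.

Let $V_k=V(\theta_k,\lambda_k)$, $Y_k=(V_k-v_0/2)_+$ and $d_k=V_{k+1}-V_k$. Suppose $V_k<v_0$. For small $\eta$ the dual projection is inactive, because $\hat J_c$ is bounded when $\gamma=0$. With $\mathbf E_k$ denoting conditional expectation, Taylor expansion gives

$$\mathbf E_kd_k=\eta\dot V+\mathcal O(\eta^2),\qquad\mathbf E_kd_k^2=\mathcal O(\eta^2),\qquad\mathbf E_kd_k^4=\mathcal O(\eta^4).$$

Moreover, $Y_{k+1}^4\le(Y_k+d_k)^4\le Y_k^4+4Y_k^3d_k+8Y_k^2d_k^2+3d_k^4$. Since $Y_k$ is bounded,

$$\mathbf E_kY_{k+1}^4\le Y_k^4-4a_0\eta Y_k^4+\mathcal O(\eta^2)Y_k^2+\mathcal O(\eta^4)\le Y_k^4+\mathcal O(\eta^3),$$

where the last step maximizes over $Y_k^2$. We have $Y_0=0$. Stopping at the first $k$ with $V_k\ge v_0$ and applying Markov's inequality gives

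$$\Pr(K_U<K)=\mathcal O(\eta^3K)=\mathcal O(K^{-1/2}).$$

### G.7 Final Result

Since $\Gamma=(J_r^*-J_r)+\lambda^*\cdot(-J_c)$, and $\Gamma\ge\Delta/7$ on $U$,

$$(1+\|\lambda^*\|_1)\,\mathcal E_K\ge\langle\Gamma(\theta_k)\rangle\ge\frac\Delta7\Pr(K_U=K).$$

Letting $K\to\infty$, and using (8) and $\|\lambda^*-\lambda_0\|\le1$, proves Theorem 3. ∎
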